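# The Geometry of the Data Leaf: Manifold learning via trained ReLU classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trained classifier defines a distribution on its data space, the image of the Data Information Matrix (DIM). On the basis of experiments, Grementieri and Fioresi conjectured that the data lie on one leaf of this distribution and that the other leaves are sets of constant noise. We prove a precise form of this conjecture. It holds for deep ReLU networks trained with weight decay on noisy samples from a compact manifold $M$, with at least three classes and generic smooth class probabilities. We first identify the limiting singular foliation. It does not depend on the labels, and its leaves are $M$ and the holonomy tubes of the normal connection of $M$. For generic $M$ of dimension and codimension at least two, these are exactly the level sets of the distance to $M$. We then prove a stability theorem for the discontinuous DIM distribution of an arbitrary ReLU architecture. Finally, we show that the sets swept out by small steps along the gradients of the trained network approach these leaves in Hausdorff distance. In particular, three classes suffice to learn a manifold of any dimension.

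## 1. Introduction

According to the *manifold hypothesis*, natural data concentrate near a submanifold of small dimension in a large ambient space [9]. A classifier is asked only to predict labels, so there is no evident reason why it should learn this submanifold. Grementieri and Fioresi [11] proposed that it does. They considered the distribution $\mathcal D$ spanned by the input gradients of the predicted probabilities, which is the image of the Data Information Matrix. Taking small steps along $\mathcal D$, they could pass from one valid image to another, but not from a noisy image to a clean one. This led them to what we call the *data leaf conjecture*: valid data lie on a single leaf, and each leaf is characterized by its amount of noise.

The theory developed since then is local. For ReLU networks, $\mathcal D$ is integrable inside each linear region [11], and its singular points form a null set [21]. Novelli, Tron, Latini and Fioresi [14] study the non-smoothness of $\mathcal D$. They obtain a singular foliation by setting $\mathcal D$ to zero on hyperplanes containing the boundaries of the regions. Its leaves are flat and stop at these hyperplanes. The relation between leaves and data is left open in both [21] and [14].

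Other works concern gradients at individual points. Tangency to the data manifold is derived for idealized or Bayes optimal classifiers in [3, 18], and tested there experimentally on trained ones. Input gradients are estimated in mean square for softplus networks in [22], and by means of a gradient penalty in [24]. Such results do not say which sets the gradients sweep out. Nor do they control the paths of a ReLU network, which can be trapped in a set of tiny measure where the gradient is wrong (Obs. 5.4).

The aim of this paper is to prove the data leaf conjecture for noisy manifold data. The conjecture was stated informally, and we give it a meaning modelled on the experiments. The *learned leaf* of $x$ is the set of points reached from $x$ by $N$ small steps along the fields $\pm\nabla p_i$ of the network, with no smoothing. Suppose that the data are drawn from a generic manifold $M$, with generic labels and Gaussian noise of size $\sigma$. Our main result says that, after training with weight decay on $n$ samples, the learned leaf of most points $x$ near $M$ is within Hausdorff distance
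$$O\big(\sigma^2+(\log n)^{-1/2}\big)$$
of the whole level set $\{y:\operatorname{dist}(y,M)=\operatorname{dist}(x,M)\}$. One feature of the picture in [11] has to be corrected: the dimension of the leaves is not bounded by the number of classes.

Several ideas in the proofs come from elsewhere. Holonomy tubes are classical in submanifold geometry [2]. Our genericity argument adapts Lobry's count for pairs of vector fields [12] to gradient fields constrained by a connection. The stability proof combines the known decomposition of a ReLU network as a difference of convex functions [23] with the maximal function method of Crippa and De Lellis [7], which has been applied to numerical schemes in [5, 6]. The description of shallow networks by measures is as in [16].

The plan is the following.

In Sec. 2, we fix the notation and the data model.

In Sec. 3, we determine the foliation of the ideal classifier (Thm. 3.4, App. A).

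In Sec. 4, we show that every accurate ReLU network with controlled weights follows this foliation (Thm. 4.2, App. B).

In Sec. 5, we prove the Data Leaf Theorem 5.2 and a stronger form of it for shallow networks. The statistical arguments are in App. C.

## 2. Preliminaries on Information Geometry and Noisy Data

Let $Q$ be the orthogonal projection of $\mathbb R^C$ onto $E=\{v:\sum_i v_i=0\}$. A score $s:\mathbb R^d\to\mathbb R^C$ has *centered score* $f=Qs$, class probabilities $p=\operatorname{softmax}(f)$ and Jacobian $J=Df$. We have $\nabla p_i=p_iJ^T(e_i-p)$. The DIM and the *DIM distribution* are
$$D(x)=\sum_i p_i\,\nabla\log p_i\,(\nabla\log p_i)^T,\qquad \mathcal D_x=\operatorname{Im}D(x)=\operatorname{span}\{\nabla p_i(x)\}=\operatorname{Im}J(x)^T .$$

**Definition 2.1.** A *ReLU network* is a finite directed acyclic graph whose nodes compute affine combinations or ReLUs. Convolutions, skip connections and max pooling can all be written in this way. Its *path norm* is the sum, over all paths from an input to an output, of the absolute value of the product of the weights. We define $J(x)$ at every point by the chain rule, with any fixed value $\mathrm{ReLU}'(0)\in[0,1]$.

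Throughout, $M\subset\mathbb R^d$ is a smooth compact connected submanifold without boundary, of dimension $1\le k<d$. We call $\varrho(x)=\operatorname{dist}(x,M)$ the *noise level* and put $U_r=\{\varrho<r\}$. Fix $\tau>0$ with $3\tau$ smaller than the reach of $M$, and set $U=U_{3\tau}$. The nearest point projection $\pi$ onto $M$ is a smooth submersion near $\overline U$.

A *labelling* is a smooth map $\eta$ from $M$ to the probability vectors with positive entries. The *ideal classifier* is $\eta\circ\pi$, with centered score $f^0=Q\log(\eta\circ\pi)$.

**Definition 2.2.** A random pair $(\mathbf x,\mathbf y)\in\mathbb R^d\times\{1,\dots,C\}$ is a *noisy sample of $(M,\eta)$ with defect* $\beta\in[0,1]$ if:

1. $\mathbf x$ is bounded, and its law is at least $m$ times Lebesgue measure on $U$, for some $m>0$;
2. the law of $\mathbf y$ given $\mathbf x$ is $\operatorname{softmax}f^*(\mathbf x)$, for some $f^*\in C_c^\infty(\mathbb R^d,E)$;
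3. $\|f^*-f^0\|_{C^2(U)}\le\beta$.

**Example 2.3.** Draw $\mathbf z$ from a smooth positive density on $M$, and draw $\mathbf y$ from $\eta(\mathbf z)$.

(a) Obtain $\mathbf x$ by adding to $\mathbf z$ a vector chosen uniformly in the normal ball of radius $3\tau$. Then $\beta=0$.

(b) Add instead an isotropic Gaussian vector of variance $\sigma^2$ per coordinate, and discard samples outside a fixed box containing $U$. Then $\beta=O(\sigma^2)$.

To see (b), note that $z\mapsto|x-z|^2$ has a unique, nondegenerate minimum on $M$ for $x\in\overline U$. Locally in $x$, the Morse lemma with parameters gives coordinates $v$ near that minimum in which $|x-z|^2=\varrho(x)^2+|v|^2$. Laplace's method then gives, for smooth $a$ and in the $C^2(U)$ norm,
$$\sigma^{-k}e^{\varrho(x)^2/2\sigma^2}\,\mathbb E\big[a(\mathbf z)e^{-|x-\mathbf z|^2/2\sigma^2}\big]=a(\pi(x))\,j(x)+O(\sigma^2),$$
where $j>0$ is smooth and independent of $a$. The conditional probability of class $i$ is the quotient of the expressions for $a=\eta_i$ and $a=1$.

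The *excess risk* of $f$ for the cross-entropy loss is
$$\mathcal E(f)=\mathbb E\,\mathrm{KL}\big(\operatorname{softmax}f^*(\mathbf x)\,\|\,\operatorname{softmax}f(\mathbf x)\big).$$
As a function of $u=f-f^*\in E$, the divergence is convex and vanishes to second order at $0$. Its Hessian $\operatorname{diag}(p)-pp^T$ is at most the identity and is positive definite on $E$. Hence
$$c^{-1}\min(|u|,|u|^2)\le \mathrm{KL}\le |u|^2/2, \tag{1}$$
where $c$ depends only on $C$ and a bound for $|f^*|$ at the point considered.

We write $|A|$ for the Lebesgue measure of $A\subset\mathbb R^d$, and $d_H$ for the Hausdorff distance between bounded sets.

## 3. Singular Foliations and Normal Holonomy

The DIM distribution of the ideal classifier is spanned by the smooth fields $X_i=\nabla(\eta_i\circ\pi)$ on $U$.

**Observation 3.1.** Put $H_x=T_{\pi(x)}M\subset\mathbb R^d$. Since $\ker d\pi_x=H_x^\perp$, we have $X_i(x)\in H_x$. Write a curve in $U$ as $z(t)+\nu(t)$, with $z(t)\in M$ and $\nu(t)$ normal at $z(t)$. It is tangent to $H$ exactly when $\dot\nu\in T_zM$, that is, when $\nu$ is parallel for the normal connection. In particular the flows of the $X_i$ preserve $\varrho=|\nu|$, and they are complete.

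**Definition 3.2.** The *holonomy tube* $L_x$ is the set of points joined to $x\in U$ by piecewise smooth curves tangent to $H$. We call $M$ *transitive* if its normal holonomy group acts transitively on the unit normal sphere. We denote by $R_T(x)$ the set of points reached from $x$ by following finitely many of the fields $\pm X_i$ in succession, for total time at most $T$.

Thus $L_x=M$ for $x\in M$. If $M$ is transitive, then $L_x=\{\varrho=\varrho(x)\}$ for all $x\in U$. The set $\bigcup_TR_T(x)$ is the *orbit* of $x$, and we recall the basic result on orbits [19, 20].

**Theorem 3.3 (Stefan–Sussmann).** *The orbits of a family of smooth vector fields are connected immersed submanifolds and form a singular foliation. Their tangent spaces are spanned by the fields $\Psi_*X$, where $X$ is in the family and $\Psi$ is a composition of its flows. They contain all iterated brackets of the family.*

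The $X_i$ span at most $C-1$ dimensions, which may be much less than $k$. Their orbits are nevertheless as large as Obs. 3.1 allows.

For $C\ge3$, we say that a property holds for *almost every labelling* if, for each labelling $\eta$, it holds for
$$\eta+(P_1,P_2,-P_1-P_2,0,\dots,0)$$
for Lebesgue almost every pair of polynomials of degree at most $2d$ that keeps the entries positive on $M$. Such labellings are dense in the $C^\infty$ topology.

**Theorem 3.4.** *Let $C\ge3$. For almost every labelling, the orbit of every $x\in U$ is $L_x$. Moreover there is $T_0\ge1$ such that:*

1. *$R_{T_0}(z)=M$ for all $z\in M$;*
2. *if $M$ is transitive, then $R_{T_0}(x)=\{\varrho=\varrho(x)\}$ for all $x\in U_\tau$.*

**Proposition 3.5.** *If $2\le k\le d-2$, the transitive embeddings of $M$ in $\mathbb R^d$ contain a $C^\infty$ open and dense set of embeddings.*

Both results are proved in App. A.

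**Remark.** The foliation is determined by $M$ alone, although the distribution depends on the labels. When $M$ is not transitive, its transverse structure is described by the normal holonomy theorem of Olmos [15]. Two classes do not suffice for Thm. 3.4, since then $X_2=-X_1$ and all orbits are curves or points.

## 4. Stability of the DIM distribution

We now turn to the discontinuous distribution of a ReLU network.

**Definition 4.1.** A *rule* is a locally Lipschitz map $V(x,f,J)\in\operatorname{Im}J^T$ of at most linear growth. Fix $T\ge1$ and $N\ge2$, and put $h=T/N$. Given a *word* $(V_0,\dots,V_{N-1})$ of rules, the *network path* from $x$ is
$$x_0=x,\qquad x_{j+1}=x_j+h\,V_j\big(x_j,f(x_j),J(x_j)\big).$$
The *ideal path* $\gamma$ starts at $x$ and follows the field $V_j(\cdot,f^0,Df^0)$ during $[jh,(j+1)h]$. The *learned leaf* $\Lambda_{T,N}(x)$ is the set of all points of all network paths from $x$ that use the rules $\pm\nabla p_i$.

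Each step of a network path lies in $\mathcal D$, and each ideal path lies in $L_x$. Another example of a rule is
$$V=J^T(JJ^T+\kappa I)^{-1}J(x_*-x),\qquad \kappa>0,$$
a regularized form of the projection towards a target $x_*$ used in [11].

**Theorem 4.2.** *Let $\mathcal V$ be a finite set of $q\ge2$ rules. There is a constant $c$, depending only on $M,\tau,\eta,\mathcal V$, with the following property. Consider a noisy sample of $(M,\eta)$ with defect $\beta$. Consider any ReLU network with path norm at most $K$ and $\mathcal E(f)\le m\varepsilon$, where $K\ge1$ and $0<\varepsilon<1$. Assume that*
$$\Delta:=e^{cT}\big(N^{-1}+\beta+\varepsilon^{1/8}\big)\le1 .$$

*(a) For $x\in U_\tau$ outside a set of measure at most $e^{cT}Kq^N\varepsilon^{1/(8N)}$, every word in $\mathcal V$ satisfies $\max_j|x_j-\gamma(jh)|\le\Delta$.*

*(b) For a prescribed word in $\mathcal V$, the same bound holds outside a set of measure at most $e^{cT}K\log N/\log(1/\varepsilon)$.*

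*(c) If $\mathcal V=\{\pm\nabla p_i\}$ and $x$ is as in (a), then $d_H\big(\Lambda_{T,N}(x),R_T(x)\big)\le\Delta$.*

The proof is in App. B. The architecture enters only through $K$, and no accuracy is assumed for the gradients.

## 5. The Data Leaf of a trained network

Take $n$ independent copies of $(\mathbf x,\mathbf y)$. Consider fully connected ReLU networks with a fixed number $\ell\ge2$ of affine layers and hidden widths at least $n$. Let $w$ collect their weights and biases, and let $\widehat{\mathcal L}_n$ be the empirical cross-entropy. Fix $0<\alpha<1/(\ell+2)$ and put $\lambda_n=n^{-\alpha}$. We say that $w_n$ is *trained with weight decay* if it minimizes
$$\widehat{\mathcal L}_n(w)+\lambda_n|w|^2$$
up to an error $\lambda_n$. We denote its centered score by $f_n$ and its learned leaves by $\Lambda^n_{T,N}$.

**Proposition 5.1.** *Almost surely, the trained networks have bounded path norms and $\mathcal E(f_n)=O(n^{-\alpha})$.*

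The proof is in App. C. We can now state our main result. Choose integers $N_n\to\infty$ with
$$N_n^2\le\frac{\alpha\log n}{16\log(2C)} .$$

**Theorem 5.2 (Data Leaf Theorem).** *Let $C\ge3$. For almost every labelling $\eta$ there are $T_0$ and $c$, depending only on $M,\tau,\eta$, such that the following holds. Train with weight decay on noisy samples of $(M,\eta)$ with defect $\beta\le1/c$. Almost surely, for all large $n$ and all $x\in U_\tau$ outside a set of measure at most $2^{-N_n}$, the learned leaf $\Lambda=\Lambda^n_{T_0,N_n}(x)$ has these properties.*

1. *The noise level is conserved: $|\varrho(y)-\varrho(x)|\le c(\beta+N_n^{-1})$ for every $y\in\Lambda$.*
2. *The data manifold is a leaf: $d_H(\Lambda,M)\le c\big(\varrho(x)+\beta+N_n^{-1}\big)$.*
3. *If $M$ is transitive, the leaf is the whole set of points with the same noise level:*
$$d_H\big(\Lambda,\{\varrho=\varrho(x)\}\big)\le c\big(\beta+N_n^{-1}\big).$$

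*Furthermore, let $M$ be arbitrary, $\beta=0$ and $T_n=\sqrt{\log N_n}$. Then, almost surely, $d_H\big(\Lambda^n_{T_n,N_n}(x),L_x\big)\to0$ in measure on $U_\tau$.*

*Proof.* Take $\eta$ and $T_0$ as in Thm. 3.4. By Prop. 5.1, we can apply Thm. 4.2 with $K$ fixed and $\varepsilon$ a constant multiple of $n^{-\alpha}$. The choice of $N_n$ gives $n^{-\alpha/(8N_n)}\le(2C)^{-2N_n}$. The exceptional set therefore has measure $O\big(e^{cT}(2C)^{-N_n}\big)$. Also $\varepsilon^{1/8}\le1/N_n$ for large $n$. Outside the exceptional set we obtain
$$d_H\big(\Lambda^n_{T,N_n}(x),R_T(x)\big)\le e^{cT}(\beta+2/N_n), \tag{2}$$
provided the right side is at most $1$.

Take $T=T_0$. Claim 1 follows because $\varrho$ is constant on $R_T(x)$. Gronwall's inequality gives $d_H\big(R_T(x),R_T(\pi(x))\big)\le e^{cT}\varrho(x)$, so claim 2 follows from Thm. 3.4(1). Claim 3 follows from Thm. 3.4(2).

If $\beta=0$ and $T=T_n$, the right side of (2) and the exceptional measure both tend to zero. The sets $R_T(x)$ increase to the bounded set $L_x$, so $d_H(R_T(x),L_x)\to0$ for every $x$. These functions of $x$ are measurable, since $R_T(x)$ depends continuously on $x$. Hence they also converge in measure. ∎

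**Remark.** The exceptional set is much smaller than $U_{1/N_n}$, whose volume is of order $N_n^{k-d}$. So, from most points of this thin tube, the learned leaf reconstructs all of $M$ up to $O(\beta+1/N_n)$. For Gaussian noise, the error $\beta=O(\sigma^2)$ is of smaller order than the typical noise level $\sigma$, so the leaves do separate the noise levels that occur in the data.

The logarithmic rate comes from controlling all words at once. For a prescribed word and small $a>0$, Thm. 4.2(b) allows $N\approx n^a$. It gives error $O(\beta+n^{-a})$ outside a set of measure $O(a)$.

With one hidden layer, both the exceptional set and the upper bound on $N$ can be removed. Write $\tilde x=(x,1)$ and consider
$$s(x)=A\tilde x+\sum_{j=1}^n a_j\,\mathrm{ReLU}(\theta_j\cdot\tilde x),\qquad |A|\le1/\lambda_n,\qquad \Pi=\sum_j\big(|a_j|^2+|\theta_j|^2\big).$$

**Theorem 5.3.** *Let $0<\alpha<1/4$, and let these networks minimize $\widehat{\mathcal L}_n+\lambda_n\Pi$ up to $o(\lambda_n)$. Then, almost surely,*
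$$\kappa_n:=\sup_{U_{2\tau}}\big(|f_n-f^*|+|J_n-Df^*|\big)\longrightarrow0 .$$
*For every $x\in U_\tau$, $T\ge1$ and $N\ge2$,*
$$d_H\big(\Lambda^n_{T,N}(x),R_T(x)\big)\le e^{cT}(N^{-1}+\beta+\kappa_n)$$
*whenever the right side is at most $1$. Every absolutely continuous curve in $U_{2\tau}$ with $\dot\gamma=\sum_i u_i\nabla p_i(\gamma)$ changes its noise level by at most $c(\beta+\kappa_n)\int\sum_i|u_i|\,dt$.*

The proof is in App. C. We close with two examples showing that hypotheses of Thm. 4.2 cannot be dropped.

**Observation 5.4.** *Noise is needed.* Let the data lie exactly on the unit sphere, with $\eta(z)=\operatorname{softmax}(Az)$ and $QA\neq0$. The linear score $Ax$ has zero excess risk. Its DIM distribution is a constant nonzero subspace, so it is not tangent to the sphere.

*The step cannot be arbitrarily small.* Let $\beta=0$. Choose $x_*\in U_\tau\setminus M$ with $X_1(x_*)\ne0$, and a unit vector $\theta$ with $\theta\cdot X_1>0$ and $\theta\cdot\nabla\varrho\ne0$ at $x_*$. Put $\psi=\theta\cdot(x-x_*)$, and add to the scores of Thm. 5.3 the term
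$$-t\,e_1\big[\mathrm{ReLU}(\psi)-\mathrm{ReLU}(\psi-1/n)\big],$$
with $t$ large and fixed. The path norms stay bounded and the excess risks still tend to zero. In the slab $0<\psi<1/n$, however,
$$\nabla p_1=X_1-tp_1(1-p_1)\theta+o(1),$$
whose $\theta$-component is negative near $x_*$.

If $h=o(1/n)$, a path that follows $\nabla p_1$ and reaches $\{\psi=0\}$ near $x_*$ cannot cross the slab. It slides along the hyperplane with velocity $X_1-(\theta\cdot X_1)\theta+o(1)$. Its noise level then changes at the nonzero limiting rate $-(\theta\cdot X_1)(\theta\cdot\nabla\varrho)$. This happens for an open set of starting points that does not depend on $n$.

## 6. Conclusions

For noisy manifold data with generic labels, the DIM distribution of a ReLU classifier trained with weight decay recovers a singular foliation determined by the data manifold. The manifold itself is one leaf. The others are its normal holonomy tubes, which in the transitive case are the sets of constant noise. This proves, in our data model, the picture suggested by the experiments of [11], and supplies the link between leaves and data sought in [14, 21].

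The results assume smooth positive class probabilities, so they do not cover deterministic labels. They concern approximate minimizers of the training objective, and we do not prove that gradient descent finds them. The constants depend on the ambient dimension, and we do not claim that the rates are optimal.

## Appendix A. Generic labellings and generic embeddings

To obtain bounds that are uniform up to $M$, we work in polar coordinates. Let $S$ be the unit normal bundle of $M$, and set
$$\widetilde U=S\times(-3\tau,3\tau),\qquad b:\widetilde U\to U,\quad b(z,\nu,r)=z+r\nu .$$
The manifold $\widetilde U$ has dimension $d$. Let $\widetilde H$ be the rank $k$ bundle tangent to the curves along which $\nu$ is parallel and $r$ is constant. Since $\pi(b(z,\nu,r))=z$, the differential of $b$ maps $\widetilde H$ isomorphically onto $H$.

For $g\in C^\infty(\mathbb R^d)$, the field $\nabla(g\circ\pi)=d\pi^T(\nabla g\circ\pi)$ therefore lifts to a smooth section of $\widetilde H$:
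$$\widetilde X_g(\xi)=B(\xi)\nabla g(z),\qquad \xi=(z,\nu,r).$$
Here $B(\xi)=(db|_{\widetilde H_\xi})^{-1}d\pi_{b(\xi)}^T$ maps $\mathbb R^d$ onto $\widetilde H_\xi$. The lift vanishes at $\xi$ exactly when $z$ is a critical point of $g|_M$.

**Lemma A.1.** *Let $g_1,g_2$ be smooth. For almost every pair $P=(P_1,P_2)$ of polynomials of degree at most $2d$, the fields $\widetilde X_{g_1+P_1}$, $\widetilde X_{g_2+P_2}$ and their iterated brackets span, at every $\xi\in\widetilde U$, a space containing $\widetilde H_\xi$.*

*Proof.* Let $\mathcal P$ be the space of pairs. By varying the linear terms, we see that the points $(z,P)$ with $z$ critical for both functions form a submanifold of $M\times\mathcal P$ of codimension $2k>k$. Its projection to $\mathcal P$ is null.

Put $X=\widetilde X_{g_1+P_1}$ and $Y_j=\operatorname{ad}_X^j\widetilde X_{g_2+P_2}$. By symmetry, it remains to show that
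$$\mathcal B=\big\{(\xi,P):X(\xi)\ne0,\ \ \widetilde H_\xi\not\subset\operatorname{span}(Y_0(\xi),\dots,Y_{2d-1}(\xi))\big\}$$
has null projection to $\mathcal P$.

Suppose $X(\xi)\ne0$. We claim that, for every $j\ge0$ and $y\in\widetilde H_\xi$, some polynomial $g$ of degree at most $j+1$ satisfies
$$\operatorname{ad}_X^i\widetilde X_g(\xi)=0\quad(i<j),\qquad \operatorname{ad}_X^j\widetilde X_g(\xi)=y. \tag{3}$$
Let $v\ne0$ be the projection of $X(\xi)$ to $T_zM$, and take $g(x)=\langle v,x-z\rangle^j\langle e,x-z\rangle$ with $e\in\mathbb R^d$. All derivatives of $\widetilde X_g$ of order less than $j$ vanish at $\xi$. Hence the first equalities hold, and the last bracket is the $j$-th derivative in the direction $X(\xi)$:
$$j!\,B(\xi)\nabla g(z+v)=j!\,B(\xi)\big(|v|^{2j}e+j|v|^{2j-2}\langle e,v\rangle v\big).$$
The expression in parentheses is an invertible linear function of $e$. This proves the claim.

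Partition $\mathcal B$ into sets $\mathcal B_I$, where $I$ is the set of indices $j<2d$ for which $Y_j(\xi)$ is not in the span of its predecessors. Since the total span is a proper subspace, $I$ has at most $d-1$ elements. In a chart, the functions
$$\omega_j=\Big(\bigwedge_{i\in I,\ i<j}Y_i\Big)\wedge Y_j,\qquad j\notin I,\ j<2d,$$
vanish on $\mathcal B_I$. There are at least $d+1$ of them.

Fix a point of $\mathcal B_I$, and choose $y\in\widetilde H_\xi$ outside the span of the $Y_i(\xi)$. Vary $P_2$ in the direction of the polynomial given by (3) for $j$ and $y$. The derivative of $\omega_i$ is zero for $i<j$, while that of $\omega_j$ is nonzero. Choosing a suitable component of each $\omega_j$, we get a triangular system of at least $d+1$ functions with independent differentials.

So $\mathcal B$ is covered by countably many submanifolds of $\widetilde U\times\mathcal P$ of codimension greater than $d=\dim\widetilde U$. Its projection is null. ∎

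*Proof of Thm. 3.4.* Apply Lemma A.1 to smooth extensions of $\eta_1,\eta_2$. By Thm. 3.3, every section of $\widetilde H$ is then tangent to every orbit of the lifted fields $\widetilde X_i$.

A smooth curve tangent to $\widetilde H$ locally solves a time-dependent equation whose right side is a section of $\widetilde H$. This equation can be solved inside any orbit. By uniqueness, the curve stays in one orbit locally, hence globally. Conversely, the $\widetilde X_i$ are sections of $\widetilde H$. Their orbits are therefore exactly the sets connected by curves tangent to $\widetilde H$. Applying $b$, we find that the orbit of $x$ is $L_x$.

Suppose that $M$ is transitive. Then $S$ is connected and the lifted orbits are the sets $S\times\{r\}$. Fix $(z,\nu,r)$. By Thm. 3.3, there are fields $Z_a=(\Psi_a)_*\widetilde X_{i_a}$, $1\le a\le d-1$, that are independent at this point. The map
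$$(t,r')\longmapsto e^{t_1Z_1}\circ\cdots\circ e^{t_{d-1}Z_{d-1}}(z,\nu,r')$$
is a local diffeomorphism at $(0,r)$ and preserves the last coordinate. The flow of $Z_a$ is $\Psi_a\circ e^{t\widetilde X_{i_a}}\circ\Psi_a^{-1}$. So $(z,\nu,r)$ has an open neighbourhood in which any two points with the same last coordinate are joined in bounded time.

Cover $S\times[-\tau,\tau]$ by finitely many such neighbourhoods. Since $S$ is connected, any two points of $S\times\{r\}$ are linked by a chain that uses each neighbourhood at most once. Summing the time bounds proves claim 2. The same argument on the orbit $M$, without the parameter $r$, proves claim 1 for every $M$. ∎

*Proof of Prop. 3.5.* Put $q=d-k\ge2$. By the Ambrose–Singer theorem, the normal holonomy algebra is spanned by the parallel transports of the normal curvature operators to a base point. If this algebra is $\mathfrak{so}(q)$, then $M$ is transitive. The condition is open, since finitely many transported operators witness it.

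For density, write a piece of $M$ as the graph of a map $\Phi_0$ with values in $\mathbb R^q$, defined near a closed ball $B\subset\mathbb R^k$. Choose distinct points $y_{ab}\in B$ for $1\le a<b\le q$. For any graph $\Phi$ over $B$, transport the operators $R^\perp(\partial_1,\partial_2)(y_{ab})$ to the centre along segments. Let $\Theta(\Phi)$ be their determinant in $\mathfrak{so}(q)$, computed in the normal frame obtained by orthonormalizing the vectors $(-\nabla\Phi^a,e_a)$.

Take a polynomial $\Phi_1$ with $\partial_1^2\Phi_1=e_a$ and $\partial_1\partial_2\Phi_1=e_b$ at $y_{ab}$, and with all other second derivatives zero there. For the graph of $t\Phi_1$, the Ricci equation gives
$$R^\perp(\partial_1,\partial_2)(y_{ab})=\pm t^2\sum_i\partial_1\partial_i\Phi_1\wedge\partial_2\partial_i\Phi_1+O(t^3)=\pm t^2e_a\wedge e_b+O(t^3).$$
Parallel transport is $I+O(t)$. Hence $\Theta(t\Phi_1)\ne0$ for some small $t>0$.

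The function $u\mapsto\Theta\big((1-u)\Phi_0+ut\Phi_1\big)$ is real analytic on $\mathbb R$, by analytic dependence of linear differential equations on a parameter. It is nonzero at $u=1$, so it is nonzero for arbitrarily small $u$. Cutting off the perturbation outside $B$ gives the required nearby embedding. ∎

## Appendix B. Paths of the DIM distribution

In this appendix $c$ denotes constants depending only on $M,\tau,\eta,\mathcal V$. We put $\delta=\varepsilon^{1/4}$. The key point is that the Jacobian of the network is accurate *everywhere* on small balls around most points.

**Lemma B.1.** *There is a Borel function $G:U_{2\tau}\to[1,\infty]$ with $|\{G>t\}|\le cK/t$ for all $t>0$, such that*
$$|f(y)-f^*(x)|+|J(y)-Df^*(x)|\le c\,r\,G(x) \tag{4}$$
*for all $x\in U_{2\tau}$ and all $y$ with $r:=\delta+|y-x|\le\tau/2$.*

*Proof.* Each node of the network computes a difference $g^+-g^-$ of convex functions, whose Lipschitz constants are at most the path norm of that node. At every point, its chain rule gradient is a subgradient of $g^+$ minus a subgradient of $g^-$.

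This follows by induction. For an affine node, split each weight into its positive and negative parts. For a ReLU node, use
$$\mathrm{ReLU}(g^+-g^-)=\max(g^+,g^-)-g^-,\qquad t(v^+-v^-)=\big(tv^++(1-t)v^-\big)-v^- .$$
Here $v^\pm$ are the subgradients and $t$ is the value of $\mathrm{ReLU}'$, so the vector in parentheses is a subgradient of the maximum.

The Hessian of a convex function is a positive semidefinite matrix of measures, with total variation bounded by its trace [8, §6.3]. Let $\mu$ be the restriction to $U$ of the sum of the measures $\operatorname{tr}D^2g^\pm$ over the $C$ outputs. Integration by parts against a cutoff gives $\mu(U)\le cK$.

Put $u=f-f^*$. By (1), we have $\int_U|u|\le c\sqrt\varepsilon=c\delta^2$. Let $\mathcal M$ be the Hardy–Littlewood maximal operator, and define
$$G=1+\mathcal M\mu+\delta^{-2}\mathcal M(|u|1_U).$$
The weak $(1,1)$ inequality gives the bound on $|\{G>t\}|$.

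Let $g$ be one of these convex functions, and let $B=B(x,2r)\subset U$. Choose an affine function $a$ such that $g-a$ and its gradient have mean zero on $B$. The Poincaré inequalities in $W^{1,1}$ and $BV$ give $\int_B|g-a|\le cr^2\mu(B)$. The Lipschitz constant of a convex function on $B(x,r)$ is at most $cr^{-d-1}$ times its $L^1(B)$ norm [8, §6.3]. Thus all subgradients of $g$ on $B(x,r)$ lie within $cr^{1-d}\mu(B)$ of $\nabla a$. It follows that
$$|J(y')-J(y'')|\le c\,r\,G(x)\qquad\text{for all }y',y''\in B(x,r). \tag{5}$$

Let $\varphi_\delta$ be a standard mollifier supported in $B(0,\delta)$. The $C^2$ bound on $f^*$ gives
$$|f*\varphi_\delta(x)-f^*(x)|+|D(f*\varphi_\delta)(x)-Df^*(x)|\le c\delta+c\delta^{-1}\mathcal M(|u|1_U)(x)\le c\delta\, G(x).$$
Since $J=Df$ almost everywhere, $D(f*\varphi_\delta)(x)$ is an average of values of $J$ on $B(x,r)$. Together with (5), this gives $|J-Df^*(x)|\le crG(x)$ throughout that ball. In particular $f$ is $cG(x)$-Lipschitz there, so $|f(y)-f*\varphi_\delta(x)|\le crG(x)$. This proves (4). ∎

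*Proof of Thm. 4.2.* We choose the constant in $\Delta$ last. The hypothesis $\Delta\le1$ then ensures all the smallness conditions used below.

*Step 1: reference paths.* By local Lipschitz continuity and linear growth, a rule satisfies $|V(\zeta)-V(\zeta')|\le c|\zeta-\zeta'|$ whenever $\zeta'$ lies in a fixed bounded set. The fields $V^*=V(\cdot,f^*,Df^*)$ and $V^0=V(\cdot,f^0,Df^0)$ are bounded and $c$-Lipschitz on $U_{2\tau}$, and they differ by at most $c\beta$.

Define $\bar x_0=x\in U_\tau$ and $\bar x_{j+1}=\bar x_j+hV_j^*(\bar x_j)$. The ideal path stays in $U_\tau$. By induction and the discrete Gronwall inequality, $\bar x_j\in U_{2\tau}$ and
$$|\bar x_j-\gamma(jh)|\le e^{cT}(N^{-1}+\beta). \tag{6}$$
Each map $\mathrm{id}+hV^*$ multiplies distances in $U_{2\tau}$ by at least $1-ch$. Therefore, for a fixed word and any Borel set $A$,
$$|\{x\in U_\tau:\bar x_j\in A\}|\le e^{cT}|A|. \tag{7}$$

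*Step 2: comparison.* Put $r_j=\delta+|x_j-\bar x_j|$. As long as $r_j\le\tau/2$, Lemma B.1 gives $r_{j+1}\le r_j\big(1+chG(\bar x_j)\big)$. Hence, if
$$\prod_{j<N}\big(1+chG(\bar x_j)\big)\le\delta^{-1/2}, \tag{8}$$
then $r_j\le\delta^{1/2}=\varepsilon^{1/8}$ for all $j\le N$. Together with (6), this is the required bound. It remains to estimate the set where (8) fails.

*Step 3: all words.* Put $t=\delta^{-1/(2N)}=\varepsilon^{-1/(8N)}$. We may assume $t\ge2$, since otherwise the bound in (a) exceeds $|U_\tau|$. As the word and the index $j<N$ vary, there are at most $q^N$ maps $x\mapsto\bar x_j$. By (7), outside a set of measure $e^{cT}q^NK/t$, all of them satisfy $G(\bar x_j)\le t$. Since $ch\le1/2$, each factor in (8) is then at most $t$. This proves (a).

*Step 4: one word.* The weak bound on $G$ and the inequality $1/h\le N$ give
$$\int_{U_{2\tau}}\log(1+chG)\le\int_0^\infty\frac{ch}{1+cht}\min\Big(|U|,\frac{cK}{t}\Big)dt\le c'Kh\log N .$$
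By (7), the logarithm of the product in (8) has integral at most $e^{cT}K\log N$ over $U_\tau$. Markov's inequality proves (b).

*Step 5: the learned leaf.* By (a), every point of $\Lambda_{T,N}(x)$ is close to $R_T(x)$. Conversely, every point of $R_T(x)$ lies on a curve $\zeta:[0,T]\to U_\tau$ with
$$\zeta(0)=x,\qquad \dot\zeta=\sum_V\chi_V(t)V^0(\zeta),$$
where the $\chi_V$ are indicator functions with sum $1$.

We choose a word, with indicator functions $\chi'_V$, by sum-up rounding [17]. At step $j$, take a rule $V$ maximizing
$$\int_0^{(j+1)h}\chi_V-\int_0^{jh}\chi'_V .$$
These numbers sum to $h$, so the largest is positive. By induction, the deficits $\int_0^{jh}(\chi_V-\chi'_V)$ are all at least $-h$. They sum to zero, so $|\int_0^t(\chi_V-\chi_V')|\le ch$ for all $t$.

The function $V^0(\zeta(t))$ is bounded and $c$-Lipschitz. Integration by parts gives
$$|\zeta(t)-\gamma(t)|\le ch(1+T)+c\int_0^t|\zeta-\gamma| .$$
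By Gronwall's inequality, $|\zeta-\gamma|\le e^{cT}/N$. Every point of $\gamma$ is within $ch$ of some $\gamma(jh)$. Applying the estimates for (a) to this word proves (c). ∎

## Appendix C. Networks trained with weight decay

For a finite $E$-valued measure $\mu$ on the unit sphere $S^d\subset\mathbb R^{d+1}$, put
$$F_\mu(x)=\int\mathrm{ReLU}(\theta\cdot\tilde x)\,d\mu(\theta).$$
We write $|\mu|$ for its variation and $\|\mu\|=|\mu|(S^d)$. We need three standard facts.

*Representation* [1, 4]. On a ball $|x|\le R$ containing the data, $f^*=F_\mu$ for some $\mu$. Indeed, Fourier inversion writes $f^*$ as a superposition of plane waves with rapidly decreasing amplitude. To the profile of each wave we apply
$$\psi(t)=\psi(-R)+\psi'(-R)\,\mathrm{ReLU}(t+R)+\int_{-R}^R\psi''(b)\,\mathrm{ReLU}(t-b)\,db,\qquad|t|\le R .$$

*Sampling.* Drawing $n$ neurons from $|\mu|/\|\mu\|$ approximates $F_\mu$ with expected mean square error $O(1/n)$. By homogeneity, we can give the input and output weights of each neuron norm $\sqrt{\|\mu\|/n}$. So there is an approximation with error $O(1/n)$ whose squared weights sum to $2\|\mu\|$.

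*Uniform deviation.* Consider scalar ReLU networks of depth $\ell$ without biases, with inputs of norm at most $R$ and layers of Frobenius norm at most $\rho$. By [10, Thm. 1], their Rademacher complexity is at most $R(\sqrt{2\ell\log2}+1)\rho^\ell/\sqrt n$. Biases are absorbed by adding a constant channel. By [13], composing a vector-valued class with an $L$-Lipschitz loss gives complexity at most $\sqrt2L$ times the sum of the complexities of its coordinates. The cross-entropy is $\sqrt2$-Lipschitz in the score. Let $\mathcal L$ be the expected loss. Symmetrization and McDiarmid's inequality now give, for $\rho\ge1$ and with probability at least $1-2n^{-2}$,
$$\sup_{|w|\le\rho}|\widehat{\mathcal L}_n(w)-\mathcal L(w)|=O\big(\rho^\ell\sqrt{\log n/n}\big). \tag{9}$$

*Proof of Prop. 5.1.* By representation, sampling and (1), there are networks $w_n'$ with $|w'_n|^2\le B$ and excess risk $O(1/n)$, where $B$ is independent of $n$. If $\ell>2$, we pass the output through the remaining layers using $t=\mathrm{ReLU}(t)-\mathrm{ReLU}(-t)$.

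Comparison with $w=0$ gives $|w_n|^2\le1+\lambda_n^{-1}\log C=:\rho^2$. For this $\rho$, the right side of (9) is $o(\lambda_n)$, because $\alpha<1/(\ell+2)$. By the Borel–Cantelli lemma, (9) almost surely holds for all large $n$. Comparison with $w_n'$ then yields
$$\mathcal E(f_n)+\lambda_n|w_n|^2\le\lambda_n\big(B+1+o(1)\big).$$
Finally, the path norm is at most $\sqrt{Cd}$ times the product of the Frobenius norms of the layers, hence at most $\sqrt{Cd}\,|w_n|^\ell$. ∎

*Proof of Thm. 5.3.* Call $\mu$ *admissible* if $f^*-F_\mu$ agrees with an affine map on the support of $\mathbf x$. Let $\Gamma<\infty$ be the infimum of $\|\mu\|$ over admissible measures.

The affine part of the network adds $O(\lambda_n^{-1}\sqrt{\log n/n})=o(\lambda_n)$ to (9). As in the previous proof, almost surely
$$\mathcal E(f_n)+\lambda_n\Pi_n\le\lambda_n\big(2\|\mu\|+o(1)\big)$$
for every admissible $\mu$. Write
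$$f_n=QA_n\tilde x+F_{\mu_n},\qquad \mu_n=\sum_{\theta_j\ne0}|\theta_j|\,Qa_j\,\delta_{\theta_j/|\theta_j|} .$$
Since $\|\mu_n\|\le\Pi_n/2$, we have $\limsup\|\mu_n\|\le\Gamma$. By (1), $f_n\to f^*$ in $L^1$ of the law of $\mathbf x$.

Take any subsequence, and any points $x_n\to x\in\overline{U_{2\tau}}$. To prove $\kappa_n\to0$, it suffices to find a further subsequence with $f_n(x_n)\to f^*(x)$ and $J_n(x_n)\to Df^*(x)$.

Extract weak limits $\mu_n\to\mu$ and $|\mu_n|\to\nu$, so that $|\mu|\le\nu$. The functions $F_{\mu_n}$ are uniformly Lipschitz and converge locally uniformly to $F_\mu$. The affine parts therefore converge in $L^1(U)$, and hence their coefficients converge. It follows that $\mu$ is admissible and that $f_n\to f^*$ uniformly on $U$. Moreover $\Gamma\le\|\mu\|\le\nu(S^d)\le\Gamma$. Thus $\mu$ has minimal norm and $\nu=|\mu|$.

Let $Z=\{\theta:\theta\cdot\tilde x=0\}$ be the set of neurons whose hyperplane contains $x$. We claim that $\nu(Z)=0$. By dominated convergence, $F_{\mu|_{Z^c}}$ is differentiable at $x$. Since $f^*$ is smooth and $x\in U$, the function $F_{\mu|_Z}$ is also differentiable at $x$. But $v\mapsto F_{\mu|_Z}(x+v)$ is positively homogeneous of degree one, so it must be linear. Hence $\mu|_{Z^c}$ is admissible, and minimality gives $|\mu|(Z)=0$, as claimed.

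Let $\theta'$ denote the first $d$ coordinates of $\theta$. The contribution of the hidden layer to $J_n(x_n)$ is
$$\int\mathrm{ReLU}'(\theta\cdot\tilde x_n)\,d\mu_n(\theta)\,\theta'^{\,T}.$$
Replace $\mathrm{ReLU}'$ by a continuous function with values in $[0,1]$ that agrees with it outside $[-t,t]$. The modified integrals converge to the corresponding integral for $\mu$ and $x$. The error made in the replacement, in the upper limit and also for $\mu$, is at most $\nu\{|\theta\cdot\tilde x|\le2t\}$. This tends to $\nu(Z)=0$ as $t\to0$. So the original integrals converge to $DF_\mu(x)$, and $J_n(x_n)\to Df^*(x)$. We have proved $\kappa_n\to0$.

We now have $|\nabla p_i-X_i|\le c(\beta+\kappa_n)$ everywhere on $U_{2\tau}$. The Gronwall estimate (6) applies directly to the network paths, with $\beta+\kappa_n$ in place of $\beta$. Step 5 of App. B then gives the Hausdorff bound.

Finally, $\nabla(\varrho^2)=2(x-\pi(x))$ is orthogonal to every $X_i$. Along the curves in the statement we thus have
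$$\Big|\frac{d}{dt}\varrho^2\Big|\le2c\,\varrho\,(\beta+\kappa_n)\sum_i|u_i| .$$
Integrating the derivative of $\sqrt{\varrho^2+a}$ and letting $a\downarrow0$ proves the last claim. ∎
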